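# A dimension-reducing method of polynomial complexity for self-concordant minimization from gradient signs

Claude

*Autonomous unpublished manuscript*

**Abstract**

A deterministic method is presented which minimizes a self-concordant function of $n$ variables using only the algebraic signs of its partial derivatives. It is given a starting point, a bound $\Delta\ge1$ on the initial optimality gap, and bounds $0<\mu\le\Lambda$ on the eigenvalues of the Hessian on the initial level set. It finds an $\varepsilon$-minimizer with $O(\Delta n^8\log^6(2n\Lambda/\mu)+n\log(1/\varepsilon))$ signs. The number of real arithmetic operations is polynomial in $n$, $\Delta$, $\log(\Lambda/\mu)$ and $\log(1/\varepsilon)$. No function values, gradient magnitudes or second derivatives are supplied.

The method eliminates the variables in logarithmically many nested groups, chosen so that the zero sets of the partial derivatives determine an accurate Newton step for each group. As an application, the analytic center of a self-concordant barrier is approximated from signs with work polynomial in the dimension, the barrier parameter and the logarithms of the usual geometric and accuracy parameters.

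*Keywords:* Dimension-reducing method; Self-concordant functions; Imprecise gradient values; Bisection method; Nonlinear elimination; Oracle complexity

*AMS classification:* 65K05; 90C25; 90C60; 65H10

## 1. Introduction

Consider the minimization of a function

$$f:\mathcal D\subset\mathbb R^n\to\mathbb R \tag{1.1}$$

whose partial derivatives $g_1,\dots,g_n$ are so imprecise that only their signs can be trusted. A *sign query* specifies a point $x$ and an index $i$, and returns $\operatorname{sgn}g_i(x)$. Such queries locate the hypersurfaces $g_i=0$ by bisection. Off these hypersurfaces the answers are locally constant, so that even the direction of the gradient is unavailable.

Grapsa and Vrahatis [5, 6] built a quadratically convergent dimension-reducing method on such bisections. Their aim was to unite the advantages of Newton's method with those of nonlinear relaxation. Their convergence theorem is local, and their iteration matrix is formed from second derivatives or from differences of function or gradient values. Newton's method also has a global advantage: on a self-concordant function with initial gap $\Delta$, its damped version needs $O(\Delta+\log\log(1/\varepsilon))$ steps, however ill-conditioned the Hessian is [12, 13]. It is natural to ask whether a guarantee of this kind survives when signs are the only information.

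The earlier methods known to us give no such guarantee. Coordinate relaxation can be carried out by bisection [16], but the bounds for coordinate methods grow like a power of the condition number [10, 11]. Nesting $n$ bisections has a cost exponential in $n$. The sign-based box splitting analyzed by Anikin et al. [2] converges from all admissible boxes only under generalized diagonal dominance, even for quadratics. Polynomial bounds are known when bits of the gradient, or signs of derivatives in *arbitrary* directions, may be requested; see [3, 8]. Those queries reveal the direction of the gradient and so permit cutting planes.

In this paper we answer the question affirmatively. Let $f$ be self-concordant with initial gap at most $\Delta\ge1$, and let the Hessian eigenvalues on the initial level set lie in a given interval $[\mu,\Lambda]$, $\mu>0$. We prove in Theorem 5.2 that

$$O\bigl(\Delta\,n^8\log^6(2n\Lambda/\mu)+n\log(1/\varepsilon)\bigr) \tag{1.2}$$

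sign queries suffice to find an $\varepsilon$-minimizer. To our knowledge this is the first bound for the class that is polynomial in $n$, $\Delta$ and the logarithm of the condition number together. The term in $\varepsilon$ is optimal up to a constant factor.

The proof rests on a squaring of errors. Suppose that the normalized coordinate directions are within $\delta^2$ of linear dependence in the Hessian metric. After a subset of the variables with conditioning $\delta$ has been eliminated, the remaining hypersurfaces pass within $O(\delta)$ of the current point. Their positions then give the gradient with error $O(\delta^2)$, which is just enough, except that each component has an unknown scale. We choose the subset so that the symmetry of the Hessian reveals the scales that matter, and so that the recursion has logarithmic depth.

Several ingredients are classical. These are nonlinear elimination and multilevel Newton iteration [9, 15], Newton's method applied to coordinate corrections [4], predictor–corrector continuation [1], subsets of locally maximal volume [7], and the recovery of a diagonal symmetrizer from ratios of entries [14]. The new parts are the hierarchy of Section 3, the recovery of the Newton step in Section 4, and the resulting bound.

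Section 2 gives a local method and an estimate of its region of convergence. Sections 3 and 4 construct the hierarchy and the Newton step. Section 5 presents the global method and its convergence. Applications and concluding remarks follow.

## 2. A local method and its convergence

**Notation.** We write $g=\nabla f$ and $H=\nabla^2f$. For $U\subset\{1,\dots,n\}$, $E_U$ is the span of the coordinate vectors $e_i$, $i\in U$. We abbreviate $U\cup\{j\}$ and $U\setminus\{i\}$ to $U+j$ and $U-i$.

Throughout, $f$ is *self-concordant*. This means that $\mathcal D$ is open and convex, $f\in C^3$, $H$ is positive definite, $f\to\infty$ at every boundary point of $\mathcal D$, and

$$|D^3f(x)[h,h,h]|\le2\,(h^{T}H(x)h)^{3/2}.$$

We are given $x^0\in\mathcal D$, $\Delta\ge1$ and $0<\mu\le\Lambda$ such that

$$f(x^0)-\inf f\le\Delta,\qquad \mu I\preceq H(x)\preceq\Lambda I\quad\text{on }\ \mathcal L=\{x:f(x)\le f(x^0)\}. \tag{2.1}$$

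Then $f$ has a unique minimizer on every affine subspace that meets $\mathcal D$. The minimizer on $x+E_U$ is denoted by $z_U(x)$, and the global one by $x^*$.

At a point $x$ we use the inner product $\langle h,h'\rangle_x=h^TH(x)h'$. Norms, distances and the orthogonal projector $P_U$ onto $E_U$ refer to it, and $x$ is omitted when it is clear. Put

$$v_i=e_i/\sqrt{H_{ii}},\qquad u_i=g^Tv_i,\qquad G_{ij}=\langle v_i,v_j\rangle,$$

$$q_i(U)=\operatorname{dist}(v_i,E_{U-i}),\qquad q(U)=\min_{i\in U}q_i(U).$$

The number $q(U)$ does not decrease when $U$ is replaced by a nonempty subset. Let $\cos(X,Y)$ be the largest inner product of a unit vector of $E_X$ with a unit vector of $E_Y$. Finally, set

$$|w|_U=\max\{w^Th:\ h\in E_U,\ \|h\|\le1\},\qquad \lambda_U(x)=|g(x)|_U .$$

The *Newton step* on $U$ is $s=-H_{UU}^{-1}g_U\in E_U$, and $\|s\|=\lambda_U$.

We use the following standard facts [12, Chapter 5], [13]. Let $r=\|y-x\|_x$. If $r<1$, then $y\in\mathcal D$ and

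$$(1-r)^2H(x)\preceq H(y)\preceq(1-r)^{-2}H(x). \tag{2.2}$$

Moreover,

$$|g(y)-g(x)-H(x)(y-x)|_U\le2r^2\quad\text{if } r\le\tfrac12, \tag{2.3}$$

$$f(y)\ge f(x)+g(x)^T(y-x)+r-\ln(1+r)\quad\text{if } y\in\mathcal D, \tag{2.4}$$

$$\|x-z_U(x)\|_x\le2\lambda_U(x)\quad\text{if }\lambda_U(x)\le\tfrac12. \tag{2.5}$$

The coefficient of $v_i$ in a unit vector of $E_U$ is at most $1/q_i(U)$ in modulus. Hence

$$|w|_U\le\sum_{i\in U}|w^Tv_i|/q_i(U). \tag{2.6}$$

Splitting $v_j$ into $P_Sv_j$ and $v_j-P_Sv_j$ gives

$$|u_j|\le\operatorname{dist}(v_j,E_S)\,\lambda_T+\lambda_S\qquad(S\subset T,\ j\in T). \tag{2.7}$$

If $s$ is the Newton step on $U$ at $x$, then (2.2) and (2.3) give

$$\lambda_U(x+h)\le C\bigl(\|h-s\|_x+\|h\|_x^2\bigr)\qquad(\|h\|_x\le\tfrac12). \tag{2.8}$$

**Parameters.** After multiplying the variables by a scalar, we may assume $\mu=1$. Put

$$\eta=c_0n^{-3},\qquad L=\lceil\log_2\max\{\Lambda,1/\eta\}\rceil,\qquad K=2^L,\qquad \xi=K^{-C_0}.$$

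Here $c_0$ is a sufficiently small absolute constant, and $C_0$ is a sufficiently large one, chosen after $c_0$. Constants denoted by $C$ or implied by $O(\cdot)$ are absolute. In error estimates they are independent of $c_0$ and $C_0$.

The symbol $\mathcal N$ stands for a *negligible* quantity, that is, one of size at most $K^C\xi$. Such a quantity can be made smaller than $K^{-C'}$ for any fixed $C'$ by the choice of $C_0$. A point $x$ is called *$U$-exact* if $\lambda_U(x)\le\xi$.

Let $\mathcal W_r$ be the set of $x$ such that $\|x-x'\|_{x'}\le r$ for some $x'\in\mathcal L$. On $\mathcal W_{1/2}$ we have $\frac14I\preceq H\preceq4KI$, and therefore $q(U)\ge1/(4\sqrt K)\ge2/K$.

We first describe what bisection can measure. Define $R_i$ and $A_{ij}$ by

$$p_i=z_{\{i\}}(x)=x-R_i(x)e_i,\qquad A_{ij}(x)=\partial_jR_i(x)=H_{ij}(p_i)/H_{ii}(p_i).$$

The last equality follows from the implicit function theorem. If $|u_i|\le1/20$, then (2.5) and (2.2) give

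$$\|R_ie_i\|\le2|u_i|,\qquad H_{ii}R_i=g_i\,(1+O(|u_i|)),\qquad A_{ij}=\sqrt{H_{jj}/H_{ii}}\;\bigl(G_{ij}+O(|u_i|)\bigr), \tag{2.9}$$

where all quantities are taken at $x$.

**Lemma 2.1.** *If $x\in\mathcal W_{1/5}$ and $|u_i(x)|\le1/20$, then $R_i(x)$ and the $i$th row of $A(x)$ can be computed with error at most $\xi^2$ from $O(nL)$ signs, all queried in $\mathcal D$.*

**Proof.** Move from $x$ downhill along the $i$th coordinate by the amounts $\xi^6,2\xi^6,4\xi^6,\dots$ until the sign changes, and then bisect. By (2.9) all these points lie in $\mathcal W_{1/2}$, and $O(L)$ signs give $R_i(x)$ within $\xi^6$. Do the same at the points $x+\xi^3e_j$. By (2.2), $\nabla R_i$ has Lipschitz constant at most $K^C$ near $x$. Forward differences therefore have error at most $K^C\xi^3\le\xi^2$. □

In all computations below, $R$ and $A$ are replaced by these measured values. The local iteration is

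$$x^+=x+h,\qquad h\in E_U,\qquad A_{UU}(x)\,h=-R_U(x). \tag{2.10}$$

It intersects tangent planes of the hypersurfaces $g_i=0$, as does the iteration of [6]. There, all points of tangency lie on one coordinate line. Here the $i$th point lies on the $i$th coordinate line through $x$.

**Lemma 2.2.** *There is an absolute constant $c_1>0$ with the following property. Let $x\in\mathcal W_{1/10}$, $\lambda=\lambda_U(x)$ and $\omega=\sum_{i\in U}|u_i|/q_i(U)$. Suppose that*

$$\omega\le c_1,\qquad n\omega\lambda\le c_1q(U). \tag{2.11}$$

*Then $O(L)$ iterations (2.10), using $O(n^2L^2)$ signs, produce a $U$-exact point $y\in x+E_U$ with $\|y-x\|_x\le2\lambda+\mathcal N$. Condition (2.11) holds in particular if $\lambda\le c_1/(nK)$.*

**Proof.** By (2.6), $|u_i|\le\lambda\le\omega\le n\lambda/q(U)$. This proves the last assertion.

With exact data, the $i$th equation of (2.10) reads $\langle v_i,h+R_ie_i\rangle_{p_i}=0$. For every vector $h'$,

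$$\langle v_i,h'\rangle_{p_i}=\langle v_i,h'\rangle_x+O(|u_i|\,\|h'\|).$$

Thus, by (2.6), the matrix of the system is, up to row scaling, $H_{UU}+F$ with $|Fh'|_U\le C\omega\|h'\|$. For small $\omega$ it is invertible, and the entries of $A_{UU}^{-1}$ are at most $K^C$ in modulus.

Let $s$ be the Newton step. By (2.9), $\langle v_i,R_ie_i\rangle_x=u_i+O(u_i^2)$, while $\langle v_i,s\rangle_x=-u_i$. Hence

$$\langle v_i,h-s\rangle_x=O\bigl(|u_i|(\|h\|+\lambda)\bigr).$$

Now (2.6) gives $\|h-s\|\le C\omega(\|h\|+\lambda)$, and so $\|h-s\|\le C\omega\lambda$. Including the measurement errors and using (2.8), we obtain

$$\lambda_U(x^+)\le C\omega\lambda+K^C\xi^2. \tag{2.12}$$

By (2.11), the first iterate satisfies $\lambda_U\le Cc_1q(U)/n$. As long as this bound holds, (2.5) keeps the iterates within $O(c_1)$ of $x$. They then lie in $\mathcal W_{1/5}$, the number $q(U)$ changes by at most a factor $2$, and their $\omega$ is $O(c_1)$. For small $c_1$, (2.12) shows that each further iteration halves $\lambda_U$, up to the term $K^C\xi^2$. So the bound persists, and $O(L)$ iterations give $\lambda_U\le\xi$. The estimate of $\|y-x\|_x$ follows from (2.5). □

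We also need the tangent predictor of continuation methods.

**Lemma 2.3.** *Let $a\in\mathcal W_{1/10}$ be $U$-exact, let $K^{-3}\le\rho\le\eta$, and let $d$ satisfy $\|d\|_a\le K$ and $\|(I-P_U)d\|_a\le\rho/2$. From $O(n^2L)$ signs one can compute $x\in a+d+E_U$ such that*

$$x-a=(I-P_U)d+\mathcal N,\qquad\|x-a\|_a\le\rho,\qquad\lambda_U(x)\le\rho^2.$$

**Proof.** By (2.9), $A_{ij}(a)=H_{ij}(a)/H_{ii}(a)+\mathcal N$ for $i\in U$. Consequently $A_{UU}^{-1}(Ad)_U=P_Ud+\mathcal N$. Subtract this vector from $a+d$. Since $|H(a)(x-a)|_U=\mathcal N$, the last assertion follows from (2.3) and (2.2). □

The radius of convergence guaranteed by Lemma 2.2 may be as small as a power of $1/K$. Our task is to enlarge it to a power of $1/n$.

## 3. A hierarchy of dimension reductions

Fix a nonempty index set $T_0$ and a $T_0$-exact base point $b\in\mathcal W_{1/20}$. By (2.9),

$$\operatorname{sgn}(A_{ij}(b))\sqrt{|A_{ij}(b)A_{ji}(b)|}=G_{ij}(b)+\mathcal N\qquad(i,j\in T_0).$$

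Use the measured left sides for $i<j$ to form a symmetric matrix $\widehat G$ with unit diagonal. Declaring $\widehat G$ to be the Gram matrix of the vectors $v_i(b)$ defines a *reference inner product* on $E_{T_0}$. It agrees with $\langle\cdot,\cdot\rangle_b$ up to relative error $\mathcal N$. Quantities that refer to it carry a hat, and they are computed from $\widehat G$.

Put

$$\theta=\frac1{4n},\qquad r_0=\frac1{200n},\qquad\mathcal B=\{x:\|x-b\|_b\le r_0\}\subset\mathcal W_{1/10}.$$

Inequality (2.2) gives the following comparison.

**(C)** At every point of $\mathcal B$, the numbers $\operatorname{dist}(v_j,E_S)$ and $q(S)$ are within a factor $2$ of their reference values. The numbers $G_{ij}$ and $\cos(X,Y)$ are within $\theta/2$ of theirs.

Let $T\subset T_0$ satisfy $\widehat q(T)<1/16$, and put $\delta=\sqrt{\widehat q(T)}$. We now choose the variables to be eliminated before $T$ is treated. For $S\subset T$ let

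$$\Phi(S)=\delta^{-|S|}\sqrt{\det\widehat G_{SS}},\qquad\Phi(\emptyset)=1.$$

Starting from $\emptyset$, add, delete or exchange one index whenever this more than doubles $\Phi$. Since $\Phi\le K^n$, the search stops after at most $nL$ moves, at a set $S^0$. As no addition or deletion is possible,

$$\widehat{\operatorname{dist}}(v_j,E_{S^0})\le2\delta\quad(j\in T),\qquad\widehat q(S^0)\ge\delta/2. \tag{3.1}$$

For $j\in T\setminus S^0$ write $\widehat P_{S^0}v_j=\sum a_iv_i$. Exchanging $i$ for $j$ multiplies $\Phi$ by at least $|a_i|$, so $|a_i|\le2$. Also $\sum a_i\widehat G_{ij}\ge1-4\delta^2\ge3/4$. Therefore

$$\text{for every } j\in T\setminus S^0\text{ there is } i\in S^0\text{ with }|\widehat G_{ij}|\ge\theta. \tag{3.2}$$

We enlarge $S^0$ as follows.

**Algorithm 1. Splitting of $T$**

1. Set $S=S^0$. Join distinct $i,j\in T$ by an edge if $|\widehat G_{ij}|\ge\theta$. Call the connected components *clusters*.
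2. Look for distinct clusters $\Gamma,\Gamma'$ and an index $j\in\Gamma$ such that $\widehat{\cos}(X+j,Y)\ge\theta$, where $X=\Gamma\cap S$ and $Y=\Gamma'\cap S$. The case $j\in X$ is allowed. If they exist, record $(X,Y,j)$, merge $\Gamma$ with $\Gamma'$, and repeat Step 2.
3. If some cluster $\Gamma$ with $|\Gamma|\le|T|/2$ is not contained in $S$, add one element of $\Gamma\setminus S$ to $S$ and go to Step 2.
4. Output $S(T)=S$.

There are at most $n$ merges and $n$ additions.

**Lemma 3.1.** *The set $T\setminus S(T)$ lies in a single final cluster. The set $S(T)$ has a computable partition into nonempty pieces with pairwise reference cosines less than $\theta$, each of which has at most $|T|/2$ elements or is contained in $S^0$.*

**Proof.** At termination, a cluster not contained in $S$ has more than $|T|/2$ elements. There is at most one such cluster.

If no index is ever added, take $S^0$ as the only piece. Otherwise, just before the first addition, take the sets $\Gamma\cap S$ as pieces. They are contained in $S^0$, and their cosines are less than $\theta$ because Step 2 does not apply.

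From then on, leave the pieces unchanged at a merge. When $j\in\Gamma$ is added, replace all the pieces inside $\Gamma$ by the single piece $(\Gamma\cap S)+j$. Every piece thus stays inside a cluster. The new piece has at most $|T|/2$ elements. Since Step 2 did not apply, its cosine with every other set $\Gamma'\cap S$, and hence with every other piece, is less than $\theta$. □

Construct a tree with root $T_0$. A node $T$ with $\widehat q(T)\ge1/16$ is a leaf, and for it we put $S(T)=\emptyset$. The children of any other node are the pieces of Lemma 3.1.

**Lemma 3.2.** *The tree has $l_*\le1+\log_2(nL)$ levels. Distinct nodes at the same depth are disjoint and have reference cosine less than $\theta$.*

**Proof.** Put $\chi(T)=\log_2\bigl(1/(4\widehat q(T))\bigr)$. This number is at most $L$ at the root, does not increase from parent to child, and exceeds $2$ at every node that is not a leaf. By (3.1), a child $T'\subset S^0$ has $\chi(T')\le\chi(T)/2$. Such steps occur at most $\log_2L$ times along a path. Every other step at least halves the cardinality.

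Two distinct nodes at the same depth are contained in distinct children of their last common ancestor. This proves the second assertion. □

For $1\le l\le l_*$, let $U_l$ be the union of the nodes at depth $l_*-l$, which we call the nodes of $U_l$. Then

$$\emptyset=U_0\subset U_1\subset\dots\subset U_{l_*}=T_0,\qquad U_{l-1}=\bigcup_{T\text{ a node of }U_l}S(T). \tag{3.3}$$

## 4. The Newton step from signs

By (2.9), $R_j$ gives $g_j$ only after multiplication by the unknown number $H_{jj}$. We recover ratios of these numbers from the symmetry of $H$.

Suppose that, at some point of $\mathcal W_{1/5}$, the number $|G_{ij}|$ is at least $K^{-11}$ and at least a large constant times $|u_i|+|u_j|$. Then (2.9) gives, for the measured entries,

$$\frac{A_{ij}}{A_{ji}}=\frac{H_{jj}}{H_{ii}}\Bigl(1+O\Bigl(\frac{|u_i|+|u_j|}{|G_{ij}|}\Bigr)+\mathcal N\Bigr). \tag{4.1}$$

At any $\{i,j\}$-exact point of $\mathcal W_{1/5}$ we can also measure $|G_{ij}|$, as $\sqrt{|A_{ij}A_{ji}|}+\mathcal N$. Thus even a very weak coupling gives an accurate ratio if it is measured on both hypersurfaces at once. The next lemma shows that Algorithm 1 provides enough couplings of this kind.

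**Lemma 4.1.** *Let $T$ be a node that is not a leaf, let $\delta=\sqrt{\widehat q(T)}$, and suppose that $J=T\setminus S(T)$ is nonempty. Fix $j_0\in J$. Let $x\in\mathcal B$ be $S(T)$-exact, with $\lambda=\lambda_T(x)\le\eta$. From $O(|T|n^2L^2)$ signs one can compute numbers*

$$\pi_j(x)=\frac{H_{jj}(x)}{H_{j_0j_0}(x)}\bigl(1+O(n^2\delta\lambda)+\mathcal N\bigr),\qquad j\in J.$$

**Proof.** By (2.7), (3.1) and (C),

$$|u_j(x)|\le4\delta\lambda+\xi\qquad(j\in T). \tag{4.2}$$

Call a pair $i,j$ *linked* if $H_{jj}(x)/H_{ii}(x)$ has been computed with relative error $O(n\delta\lambda)+\mathcal N$. An edge of Step 1 has $|G_{ij}(x)|\ge\theta/2$, so it is linked by (4.1) and (4.2). We show that each recorded merge $(X,Y,j)$ provides a linked pair with one index in $X+j$ and the other in $Y$.

Both $X$ and $Y$ are contained in $S(T)$, so we can measure $|G_{ii'}(x)|$ for all $i\in X$, $i'\in Y$. If some measured value is at least $K^{-10}$, then (4.1) links that pair.

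Otherwise all these entries are at most $2K^{-10}$ in modulus. The coefficients of unit vectors are at most $K$ in modulus, so at $x$

$$\cos(X,Y)\le2n^2K^{-8}\le K^{-7},\qquad\text{whereas}\qquad\cos(X+j,Y)\ge\theta/2. \tag{4.3}$$

Hence $j\notin X$, and so $j\notin S^0$. Put $v^\perp=v_j-P_Xv_j$ and $\alpha=\|v^\perp\|\ge1/K$. The space $E_{X+j}$ is the orthogonal sum of $E_X$ and the line through $v^\perp$. Therefore (4.3) gives $\|P_Yv^\perp\|\ge\alpha(\theta/2-K^{-7})$, and then

$$\|P_Yv_j\|\ge\alpha(\theta/2-K^{-7})-K^{-7}\ge\theta\alpha/4. \tag{4.4}$$

By (3.2), $j$ is joined by an edge to some $i\in S^0$. This $i$ is in the cluster of $j$, so $i\in X$. Thus

$$\operatorname{dist}(v_j,E_Y)\ge|\langle v_i,v_j-P_Yv_j\rangle|\ge\theta/2-K^{-7}\ge\theta/4. \tag{4.5}$$

We apply Lemma 2.2 at $x$ with $U=Y+j$. By (2.7), $|u_j|\le\alpha\lambda+\xi$. Together with (4.2) and (4.5), this gives

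$$\lambda_U\le\omega\le16n\min\{\alpha,4\delta\}\lambda+\mathcal N .$$

In particular $n\omega\lambda_U\le Cn^3\eta^2\delta^2+\mathcal N$, while $q(U)\ge q(T)\ge\delta^2/2$. So (2.11) holds, and we obtain a $U$-exact point $y$ with

$$\|y-x\|_x\le Cn\min\{\alpha,\delta\}\lambda+\mathcal N. \tag{4.6}$$

This move is too short to destroy the coupling (4.4). Indeed, let $h=P_Yv_j/\|P_Yv_j\|$, where $h$ and $v_j$ are formed at $x$. By (2.2) and (4.6),

$$\langle h,v_j\rangle_y\ge\theta\alpha/4-Cn\alpha\eta-\mathcal N\ge\theta\alpha/8 .$$

Expanding $h$ in coordinates shows that $|G_{i'j}(y)|\ge\theta\alpha/(32nK)\ge K^{-4}$ for some $i'\in Y$. Choose the $i'$ with the largest measured value. Formula (4.1) at $y$ gives $H_{jj}(y)/H_{i'i'}(y)$ with negligible relative error. By (4.6) and (2.2), this ratio differs from its value at $x$ by a factor $1+O(n\delta\lambda)+\mathcal N$. Hence $i',j$ are linked.

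The linked pairs now connect each final cluster, and one cluster contains $J$. Multiplying at most $n$ ratios along a path gives $\pi_j(x)$. Lemma 2.2 was used at most $|T|$ times. □

**Lemma 4.2.** *Let $U=U_l$ and $V=U_{l-1}$. Let $a\in\mathcal B$ be $U$-exact and $y\in\mathcal B$ be $V$-exact. Suppose that $\|y-a\|_a\le2\rho$ and $\lambda_U(y)\le\rho\le\eta$. Let $s$ be the Newton step on $U$ at $y$. From $O(n^3L^2)$ signs one can compute $d\in E_U$ such that*

$$\|d-s\|_y\le Cn^3\rho\,\lambda_U(y)+\mathcal N .$$

**Proof.** For each node $T$ of $U$ and each $j\in T$, compute

$$\beta_j=\begin{cases}R_j(y),&T\text{ is a leaf},\\ 0,&j\in S(T),\\ R_j(y)\,\pi_j(y)/\pi_j(a),&\text{otherwise},\end{cases}$$

and put $d=-A_{UU}(a)^{-1}\beta$. For the analysis, let $\tilde g_j=H_{jj}(a)\beta_j$. Since $a$ is $U$-exact,

$$d=-H_{UU}(a)^{-1}\tilde g+\mathcal N. \tag{4.7}$$

Quantities without an argument are now taken at $y$. We claim that, for every node $T$ of $U$,

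$$|\tilde g-g|_T\le Cn^3\rho\lambda_T+\mathcal N. \tag{4.8}$$

For a leaf, (2.9) and (2.2) give $(\tilde g-g)^Tv_j=O(\rho|u_j|)+\mathcal N$. Since $q(T)\ge1/32$, the claim follows from (2.6). If $S(T)=T$, then $|\tilde g-g|_T\le\xi$.

In the remaining case put $\gamma=H_{j_0j_0}(a)/H_{j_0j_0}(y)=1+O(\rho)$. The error in Lemma 4.1 at $a$ is negligible. Using that lemma at $y$, together with (2.9) and (4.2), we find for $j\in T\setminus S(T)$ that

$$\tilde g_j=\gamma\,g_j\,\bigl(1+O(n^2\delta\lambda_T)\bigr)+\mathcal N .$$

A second use of (4.2) gives

$$|(\tilde g-\gamma g)^Tv_j|\le Cn^2\delta^2\lambda_T^2+\mathcal N .$$

This also holds for $j\in S(T)$. In (2.6), the factor $\delta^2$ cancels against $q(T)\ge\delta^2/2$. Thus $|\tilde g-\gamma g|_T\le Cn^3\lambda_T^2+\mathcal N$, which proves (4.8).

By Lemma 3.2 and (C), distinct nodes of $U$ have cosine at most $3/(8n)$. For $h=\sum h_T$ with $h_T\in E_T$, it follows that

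$$\tfrac58\sum\|h_T\|^2\le\|h\|^2\le\tfrac{11}8\sum\|h_T\|^2 .$$

By duality, $|w|_U^2$ and $\sum|w|_T^2$ are within a factor $2$ of each other for every $w$. Hence (4.8) holds with $U$ in place of $T$. Finally, $H(a)$ lies between $(1-C\rho)H(y)$ and $(1+C\rho)H(y)$, so the assertion follows from (4.7). □

## 5. The global method and its convergence

Put $\rho_m=2^{-m}\eta$. The following procedure minimizes over the variables in $U_l$, using a nearby $U_l$-exact point $a$ as a reference. Each approximate Newton step is followed by a recursive correction on $U_{l-1}$.

**Algorithm 2. CORRECT$(l,a,x,m)$**

1. If $l=0$, output $x$ and stop.
2. Set $y=\mathrm{CORRECT}(l-1,a,x,m)$ and $p=2$.
3. If $pm>L$, go to Step 7.
4. Compute $d$ by Lemma 4.2 from $a$ and $y$.
5. Compute $x'$ by Lemma 2.3 from the point $y$, the set $U_{l-1}$ and the vector $d$.
6. Set $y=\mathrm{CORRECT}(l-1,y,x',pm)$, replace $p$ by $p+1$, and go to Step 3.
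7. Apply Lemma 2.2 to $y$ and $U_l$, and output the result.

**Lemma 5.1.** *Let $1\le m\le L$ be an integer, let $a$ be $U_l$-exact, and suppose that*

$$\|a-b\|_b\le r_0(\tfrac12-2^{-m}),\qquad\|x-a\|_a\le\rho_m,\qquad\lambda_{U_l}(x)\le\rho_m^2. \tag{5.1}$$

*Then Algorithm 2 outputs a $U_l$-exact point of $(x+E_{U_l})\cap\mathcal B$, using $O(n^4L^5)$ signs.*

**Proof.** We use induction on $l$, the case $l=0$ being trivial. Write $U=U_l$ and $V=U_{l-1}$. All numbers $\rho_i$ that occur have $i\le2L$, so they are at least $K^{-3}$. We show that whenever Step 3 is reached,

$$y\in x+E_U,\qquad y\text{ is }V\text{-exact},\qquad\lambda_U(y)\le\rho_{pm}/4. \tag{5.2}$$

The call in Step 2 satisfies (5.1), because $V\subset U$. By (2.5), it moves $x$ by at most $2\rho_m^2+\mathcal N$. Hence (2.8) gives

$$\lambda_U(y)\le C\rho_m^2+\mathcal N=C\eta\rho_{2m}+\mathcal N,$$

which proves (5.2) for $p=2$.

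Assume (5.2). Applying (2.5) to both $x$ and $y$ gives $\|y-a\|_a\le2\rho_m$. Since $\eta$ is small compared with $r_0$,

$$\|y-b\|_b\le r_0(\tfrac12-2^{-m-1})\le r_0(\tfrac12-2^{-pm}).$$

Suppose that $pm\le L$. Put $\rho'=\rho_{pm}$, and let $s$ be the Newton step on $U$ at $y$. Lemma 4.2 gives $\|d-s\|_y\le Cn^3\rho_m\rho'+\mathcal N$, and in particular $\|d\|_y\le\rho'/2$. By Lemma 2.3, the call in Step 6 satisfies (5.1). Its output $y'$ is $V$-exact and, by (2.5), lies within $C\rho'^2+\mathcal N$ of $x'$.

Now $x'-y=(I-P_V)d+\mathcal N$ and $\|P_Vs\|_y=\lambda_V(y)\le\xi$. Consequently

$$\|y'-y-s\|_y\le Cn^3\rho_m\rho'+\mathcal N .$$

By (2.8),

$$\lambda_U(y')\le Cn^3\rho_m\rho'+\mathcal N=Cc_0\,\rho_{(p+1)m}+\mathcal N\le\rho_{(p+1)m}/4 .$$

This proves (5.2) for $p+1$. At Step 7 we have $\lambda_U(y)\le\eta/K\le c_1/(nK)$, so Lemma 2.2 applies. Its output is within $O(\eta)$ of $y$, and hence in $\mathcal B$.

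It remains to count the calls. A call with parameter $m$ makes at most one call with each parameter $pm\le L$, $p=1,2,\dots$. Thus the calls at recursion depth $t$ correspond to distinct sequences of positive integers with $p_1\cdots p_t\le L$. By Rankin's device, their number is at most

$$\sum_{p_1,\dots,p_t\ge1}\Bigl(\frac L{p_1\cdots p_t}\Bigr)^2=L^2\,\zeta(2)^t\le2^tL^2 .$$

By Lemma 3.2, the total is at most $2^{l_*+1}L^2\le4nL^3$. Charge each execution of Steps 4 and 5 to the call that follows it. Every call is then charged $O(n^3L^2)$ signs. □

The global method releases the variables one at a time. In stage $k$, put $U=\{1,\dots,k-1\}$. We compute $U$-exact points $y(t)$ in the slices $x^0+te_k+E_U$.

To *advance* from $y(t)$ to $y(t+\tau)$, take $b=y(t)$ and build the hierarchy (3.3) for $T_0=U$. Apply Lemma 2.3 with $a=b$ and $d=\tau e_k$ to obtain $x$, and call CORRECT$(l_*,b,x,1)$. For $k=1$, simply add $\tau e_1$. The local length of a step is unknown to the method, so we use the predetermined step sizes

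$$\tau(t)=\frac\eta{16}\max\Bigl\{\frac t\Delta,\frac1{\sqrt K}\Bigr\}. \tag{5.3}$$

**Algorithm 3. Global dimension-reducing minimization from signs**

1. Input $\{x^0;\Delta;\mu;\Lambda;\varepsilon\}$ and set $y=x^0$. Perform Steps 2–5 for $k=1,\dots,n$.
2. Set $t=0$ and $y(0)=y$. If $g_k(y)=0$, go to Step 5. Otherwise orient the $k$th axis so that $g_k(y)<0$. Call a parameter value $t'$ *early* if $g_k(y(t'))<0$.
3. Advance to $t+\tau(t)$. If this value is early, take it as the new $t$ and repeat Step 3.
4. Bisect the last interval until its length is at most $\xi$. Keep its left endpoint $t$ early and its right endpoint not early, and always advance from the left endpoint.
5. Apply Lemma 2.2 to $y(t)$ and $U+k$, and call the result $y$.
6. After stage $n$, measure $\bar A=A(y)$ and set $\sigma=4\xi$. While $2K\sigma^2>\varepsilon$, compute each $R_i(y)$ within $\xi\sigma$ by bisection in $[-K^2\sigma,K^2\sigma]$, replace $y$ by $y-\bar A^{-1}R(y)$, and replace $\sigma$ by $\sigma/K$.
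7. Output $y$.

We can now prove the main result.

**Theorem 5.2.** *Let $f$ be self-concordant, let $x^0$, $\Delta\ge1$ and $0<\mu\le\Lambda$ satisfy (2.1), and let $0<\varepsilon<1$. Algorithm 3 outputs $y\in\mathcal D$ with $f(y)-f(x^*)\le\varepsilon$. Its only access to $f$ consists of*

$$O\bigl(\Delta\,n^8\log^6(2n\Lambda/\mu)+n\log(1/\varepsilon)\bigr)$$

*sign queries, all at points of $\mathcal D$. The number of real arithmetic operations, comparisons and square roots is polynomial in $n$, $\Delta$, $\log(\Lambda/\mu)$ and $\log(1/\varepsilon)$.*

**Proof.** Suppose that stage $k$ starts from a $U$-exact point of $x^0+E_U$. This is true for $k=1$.

*The exact path.* Let $z(t)$ minimize $f$ on $x^0+te_k+E_U$, and put $\varphi(t)=f(z(t))$. Then $\varphi'(t)=g_k(z(t))$ and $\varphi''(t)=\psi(t)^2$, where $\psi(t)$ is the distance from $e_k$ to $E_U$ at $z(t)$. Let $t^*$ minimize $\varphi$.

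For $t$ between $0$ and $t^*$ we have $\varphi(t)\le\varphi(0)\le f(x^0)$, so $z(t)\in\mathcal L$. Apply (2.4) at $z(t)$ to the point $z(0)$. The linear term is $-t\varphi'(t)\ge0$, and $r\ge|t|\psi(t)$. Since $r-\ln(1+r)\ge(r-1)/2$, we obtain

$$1\le\psi(t)\le\sqrt K,\qquad|t|\,\psi(t)\le2\Delta+1\le3\Delta . \tag{5.4}$$

*The computed signs.* At a $U$-exact point $y(t)\in\mathcal W_{1/10}$, (2.5) gives $y(t)=z(t)+\mathcal N$. Hence $g_k(y(t))=\varphi'(t)+\mathcal N$. If the sign of $g_k(y(t))$ differs from that of $t-t^*$, then $g_k(y(t))=\mathcal N$. In that case $\lambda_{U+k}(y(t))=\mathcal N$ by (2.6), and therefore $y(t)=z(t^*)+\mathcal N$ and $t=t^*+\mathcal N$.

It follows that for every early $t\ge0$ there is $t'$ between $0$ and $t^*$ such that

$$t=t'+\mathcal N,\qquad y(t)=z(t')+\mathcal N. \tag{5.5}$$

*Validity of the advances.* Let $t$ be early, and let $\tilde\psi$ be the distance from $e_k$ to $E_U$ at $y(t)$. By (5.4) and (5.5),

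$$y(t)\in\mathcal W_{1/20},\qquad t\le4\Delta,\qquad\tilde\psi\le2\sqrt K,\qquad t\tilde\psi\le4\Delta .$$

Thus every step $0<\tau\le\tau(t)$ satisfies $\tau\tilde\psi\le\eta/4=\rho_1/2$ and $\|\tau e_k\|_{y(t)}\le K$. Lemmas 2.3 and 5.1 apply, and the new point is $U$-exact and lies in $\mathcal W_{1/10}$. Since $\tau(t)$ is nondecreasing, this also covers Step 4. By induction, all advances are valid.

*The end of a stage.* By (5.3), $t$ reaches $\Delta/\sqrt K$ within $O(\Delta/\eta)$ advances. After that it grows by the factor $1+\eta/(16\Delta)$ at each advance. Early values are at most $4\Delta$, so Step 3 ends after $O(\Delta L/\eta)$ advances. Step 4 needs $O(L)$ more.

The final left endpoint is at most $t^*+\mathcal N$, and the final right endpoint is at least $t^*-\mathcal N$. Hence $t=t^*+\mathcal N$. In (5.5) we then have $|\varphi'(t')|\le K|t'-t^*|=\mathcal N$, so $\lambda_{U+k}(y(t))=\mathcal N$. The same holds if Step 2 finds a zero sign. Lemma 2.2 therefore applies in Step 5 and supplies the starting point of the next stage.

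The $n$ stages use $O(\Delta n^4L)$ advances in all. By Lemma 5.1 they cost $O(\Delta n^8L^6)$ signs, and $L=O(\log(2n\Lambda/\mu))$.

*The final iteration.* We claim that in Step 6 the Euclidean distance from $y$ to $x^*$ is always at most $\sigma$. Initially this follows from (2.5). If it holds, then $|R_i(y)|\le K^2\sigma$ by (2.9), so the bisections are valid. We have $R(x^*)=0$, the Jacobian of $R$ is $\bar A+\mathcal N$ on the segment from $x^*$ to $y$, and $\bar A^{-1}$ has norm at most $K^C$. So the new distance is $\mathcal N\sigma\le\sigma/K$, which proves the claim.

On termination, $f(y)-f(x^*)\le2K\sigma^2\le\varepsilon$. Each iteration costs $O(nL)$ signs and divides $\sigma$ by $2^L$. Step 6 therefore uses $O(n^2L+n\log(1/\varepsilon))$ signs.

All other work consists of linear algebra of order at most $n$ and the finite searches of Section 3, each performed polynomially often. □

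**Remark 5.3.** The term $n\log(1/\varepsilon)$ is necessary for deterministic methods. Take $x^0=0$ and $f(x)=\frac12|x-z|^2$, with $z$ in the Euclidean unit ball. The output must lie within $\sqrt{2\varepsilon}$ of $z$. A method using $Q$ signs has at most $3^Q$ outputs, so comparison of volumes gives $3^Q\ge(2\varepsilon)^{-n/2}$.

**Remark 5.4.** The signs of very small derivatives need not be correct. Theorem 5.2 remains true if the answer is arbitrary whenever $|g_i(x)|\le\sqrt{\mu\varepsilon}\,(2n\Lambda/\mu)^{-C_1}$, for a sufficiently large absolute constant $C_1$. After normalization this threshold is at most $\xi^7\sqrt\varepsilon$. A wrong answer then occurs only within $O(\xi^7\sqrt\varepsilon)$ of the root being sought, which is below the tolerances of Lemma 2.1 and Step 6. In Steps 2–4 it occurs only when $g_k(y(t))=\mathcal N$, a case already covered by the proof.

## 6. Applications

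First, bounds on the Hessian at the starting point alone are sufficient.

**Corollary 6.1.** *Let $f$ be self-concordant, and suppose that $x^0$, $\Delta\ge1$ and $0<\mu_0\le\Lambda_0$ are given with $f(x^0)-\inf f\le\Delta$ and $\mu_0I\preceq H(x^0)\preceq\Lambda_0I$. Then an $\varepsilon$-minimizer can be found from signs with work polynomial in $n$, $\Delta$, $\log(\Lambda_0/\mu_0)$ and $\log(1/\varepsilon)$.*

**Proof.** A self-concordant function that is bounded below attains its minimum [12]. Traverse the segment from $x^*$ to $x\in\mathcal L$ in steps of local length $1/2$, the last possibly shorter. By (2.4), each full step increases $f$ by more than $1/11$, so there are at most $12\Delta$ steps. By (2.2), each changes $H$ by a factor at most $4$. Hence (2.1) holds with $\mu=4^{-24\Delta}\mu_0$ and $\Lambda=4^{24\Delta}\Lambda_0$. □

A *$\nu$-self-concordant barrier*, $\nu\ge1$, is a self-concordant function with $g^TH^{-1}g\le\nu$ everywhere. Its minimizer is the analytic center. The logarithmic barrier of a polytope with $\nu$ inequalities is an example.

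**Corollary 6.2.** *Let $f$ be a $\nu$-self-concordant barrier, with $\nu$ given. Suppose that $\mathcal D$ contains the Euclidean ball of given radius $r_1$ about $x^0$, and is contained in the ball of given radius $r_2$ about $x^0$. Then an $\varepsilon$-minimizer can be found from signs with work polynomial in $n$, $\nu$, $\log(r_2/r_1)$ and $\log(1/\varepsilon)$.*

**Proof.** We use two facts from [12, Section 5.3]. If $x,y\in\mathcal D$ and $g(x)^T(y-x)\ge0$, then $\|y-x\|_x\le\nu+2\sqrt\nu$. If $x,y\in\mathcal D$ and $0\le t<1$, then $f(x+t(y-x))\le f(x)-\nu\ln(1-t)$.

The first gives $H(x^0)\preceq(3\nu/r_1)^2I$. The second, applied on the ray from $x^*$ through $x^0$, gives $f(x^0)-f(x^*)\le\nu\ln(1+r_2/r_1)$. Since the open local unit ball at $x^0$ lies in $\mathcal D$, we also have $H(x^0)\succeq r_2^{-2}I$. Now apply Corollary 6.1. □

**Example 6.3** (*Lipschitz Hessians*). Let $f\in C^3(\mathbb R^n)$ satisfy $\mu I\preceq H\preceq\Lambda I$ with $\mu>0$. Let $H$ have Lipschitz constant $M>0$, and let $f(x^0)-f(x^*)\le\Delta_0$, all these constants being given. The function $M^2f/(4\mu^3)$ is self-concordant and has the same gradient signs as $f$. Theorem 5.2 applies to it with $\Delta=1+M^2\Delta_0/(4\mu^3)$, and $\Lambda$ enters only through its logarithm.

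**Example 6.4** (*Distorted equations*). Let $f$ be as in Theorem 5.2, and let $F_i(x)=w_i(x)g_i(x)$ with arbitrary unknown positive functions $w_i$, possibly discontinuous. Algorithm 3 runs unchanged on the signs of the $F_i$. It therefore approximates the solution of $F(x)=0$ within the bound (1.2), however large the relative errors in the gradient are.

## 7. Concluding remarks

For self-concordant functions, the signs of the partial derivatives suffice for a global method whose query bound is linear in the initial gap and polynomial in the dimension and the logarithm of the condition number. On this class, the combination of Newton's method with sign-based relaxation sought in [6] can thus be achieved with no numerical derivative information.

The exponents in (1.2) have not been optimized, and no lower bound matching its first term is claimed. The method has not been implemented, and its operation count refers to real arithmetic. Finding the best exponents in $n$ and $\log(\Lambda/\mu)$ remains open.

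## References

[1] E.L. Allgower and K. Georg, *Numerical Continuation Methods: An Introduction* (Springer, Berlin, 1990).

[2] A.S. Anikin, A.Yu. Gornov, T.S. Zarodnyuk and A.V. Gasnikov, Greedy sign-based box splitting: exact solvable classes, sharp thresholds and order-oracle complexity, arXiv:2609.37444 (2026).

[3] A. Basu, P. Kerger and M. Molinaro, Tight lower bounds for binary first-order oracles for convex optimization, arXiv:2511.02082 (2025).

[4] X.-C. Cai and D.E. Keyes, Nonlinearly preconditioned inexact Newton algorithms, *SIAM J. Sci. Comput.* **24** (2002) 183–200.

[5] T.N. Grapsa and M.N. Vrahatis, A dimension-reducing method for solving systems of nonlinear equations in $\mathbb R^n$, *Internat. J. Comput. Math.* **32** (1990) 205–216.

[6] T.N. Grapsa and M.N. Vrahatis, A dimension-reducing method for unconstrained optimization, *J. Comput. Appl. Math.* **66** (1996) 239–253.

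[7] M. Gu and S.C. Eisenstat, Efficient algorithms for computing a strong rank-revealing QR factorization, *SIAM J. Sci. Comput.* **17** (1996) 848–869.

[8] M.O. Karabag, C. Neary and U. Topcu, Smooth convex optimization using sub-zeroth-order oracles, *Proc. AAAI Conf. Artificial Intelligence* **35** (2021); arXiv:2103.00667.

[9] P.J. Lanzkron, D.J. Rose and J.T. Wilkes, An analysis of approximate nonlinear elimination, *SIAM J. Sci. Comput.* **17** (1996) 538–559.

[10] A. Lobanov, A. Gasnikov and A. Krasnov, Acceleration exists! Optimization problems when oracle can only compare objective function values, arXiv:2402.09014 (2024).

[11] Yu. Nesterov, Efficiency of coordinate descent methods on huge-scale optimization problems, *SIAM J. Optim.* **22** (2012) 341–362.

[12] Yu. Nesterov, *Lectures on Convex Optimization* (Springer, Cham, 2nd ed., 2018).

[13] Yu. Nesterov and A. Nemirovskii, *Interior-Point Polynomial Algorithms in Convex Programming* (SIAM, Philadelphia, 1994).

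[14] S.V. Parter and J.W.T. Youngs, The symmetrization of matrices by diagonal matrices, *J. Math. Anal. Appl.* **4** (1962) 102–110.

[15] N.B.G. Rabbat, A.L. Sangiovanni-Vincentelli and H.Y. Hsieh, A multilevel Newton algorithm with macromodeling and latency for the analysis of large-scale nonlinear circuits in the time domain, *IEEE Trans. Circuits Systems* **26** (1979) 733–741.

[16] M.N. Vrahatis, G.S. Androulakis and G.E. Manoussakis, A new unconstrained optimization method for imprecise function and gradient values, *J. Math. Anal. Appl.* **197** (1996) 586–607.
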